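# Convergence and chaos in constrained gradient flows with degenerate constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical systems approach to minimizing $f$ subject to $g=0$ adds to the projected gradient of $f$ a term which drives $g$ to zero. A Newton term gives the SQP flow, a gradient term the landing flow. We study both without a constraint qualification. For analytic data, every bounded solution of the SQP flow has finite length. The landing flow behaves differently. Given any polynomial vector field tangent to the spheres around the origin, we construct degenerate polynomial constraints for which solutions and Euler iterates are asymptotic to its orbits. With three constraints, convergence can fail on an open set of initial values for every objective in a $C^2$-open set. This number is sharp: for polynomial data with at most two constraints, all bounded solutions converge after a generic cubic perturbation of the objective. For special objectives, one polynomial constraint can already prevent convergence.

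*AMS Subject Classification:* 37N40, 90C30, 90C55, 14P10.

## 1 Introduction

Let $D\subset\mathbb R^N$ be open and let $f:D\to\mathbb R$ and $g:D\to\mathbb R^l$, $1\le l\le N$, be smooth. We consider the problem

$$\text{Minimize } f(x) \text{ subject to } g(x)=0. \tag{1.1}$$

Inequalities can be brought into this form by squared slack variables. On the open set
$$\mathcal R:=\{x\in D\mid \operatorname{rank}Dg(x)=l\}$$
put $Dg^+:=Dg^T(DgDg^T)^{-1}$ and $Q:=Dg^+Dg$. Schropp (1999) proposes to solve (1.1) by following

$$\dot x=-(I-Q(x))\nabla f(x)-Dg(x)^TA(x)g(x) \tag{1.2}$$

with symmetric positive definite matrices $A(x)$. He singles out two choices. The first, $A=(DgDg^T)^{-1}$, goes back to Yamashita (1980) and is a continuous version of the SQP method. The second is $A=I$. We call it the landing flow, borrowing the term of Ablin and Peyré (2022). These choices are the end points of the family

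$$\dot x=G_\alpha(x):=-(I-Q)\nabla f-Dg^T(DgDg^T)^{\alpha-1}g,\qquad 0\le\alpha\le1. \tag{1.3}$$

The first requirement on such a system is the following.

(P1) Every bounded solution converges to a point.

Schropp proves (P1) for both choices under three assumptions: all small values of $g$ are regular, $\|g\|$ decays at a uniform exponential rate, and there are finitely many equilibria. Flows of this type and their discretizations have since been studied by Feppon et al. (2020), Schechtman et al. (2023) and Goyens and Feppon (2026). Bolte and Pauwels (2016) prove convergence of SQP-type methods for semialgebraic data. These convergence analyses rest on a constraint qualification.

Without constraints, no nondegeneracy is needed, since bounded gradient trajectories of an analytic function converge (Łojasiewicz (1984)). It is natural to expect the same of (1.3). Along a bounded solution of the landing flow, for instance, $\|g\|$ decreases, the normal velocity is integrable and $f$ converges. Moreover, the gradient inequality of Kurdyka (1998) holds on every level manifold of $g$.

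The goal of this paper is to decide the question. For $\alpha=0$, (P1) holds for all analytic data. For every $0<\alpha\le1$ it fails for some polynomial data. In fact, the solutions can then follow a prescribed polynomial dynamical system on a noncritical level set of the objective. This is our main result, and it is in the spirit of the theorem of Smale (1976) on competitive systems. For the landing flow with polynomial data we also determine when a generic objective restores (P1): always if $l\le2$, and not always if $l=3$.

## 2 The main results

We consider solutions $x:[0,t^+[\,\to\mathcal R$ on their maximal forward interval, where $t^+\le\infty$. A solution is called *bounded* if its orbit has compact closure in $D$. By $\omega(x_0)$ we denote the set of its accumulation points in $D$ as $t\to t^+$. These points may lie outside $\mathcal R$. All norms are Euclidean or spectral, and
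$$v(x):=(I-Q(x))\nabla f(x).$$

Let $\Delta$ be a continuous family of symmetric positive definite matrices on $D$. The *SQP flow* is

$$\dot x=\operatorname{argmin}\{\nabla f(x)^Tp+\tfrac12p^T\Delta(x)p\mid g(x)+Dg(x)p=0\}. \tag{2.1}$$

This is the system of Lemma 2.5 in Schropp (1999). For $\Delta=I$ it equals (1.3) with $\alpha=0$.

**Theorem 2.1** *Let $f$ and $g$ be real analytic. Then every bounded solution of (2.1) has finite length and converges to a point $\bar x$ as $t\to t^+$. If $t^+=\infty$, then $g(\bar x)=0$ and $\liminf_{t\to\infty}\|v(x(t))\|=0$.*

The proof adapts three known tools: the speed estimate for tame moving sets of Daniilidis and Drusvyatskiy (2017), the curve selection argument of Kurdyka (1998), and the modified energy of Huang and Takáč (2001).

We turn to $\alpha>0$. Write $x=(w,y)\in\mathbb R^n\times\mathbb R^n$, $n\ge2$, and put
$$f_0(w):=f(w,0),\quad f_*(w):=\tfrac12\|w\|^2,\quad B:=\{\|w\|\le2\},\quad S:=\{\tfrac34\le\|q\|\le\tfrac54\}.$$
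If $f_0$ is close to $f_*$ in $C^2(B)$, then
$$\Psi(w):=\sqrt{2f_0(w)}\,\frac{\nabla f_0(w)}{\|\nabla f_0(w)\|},\qquad \tfrac12\le\|w\|\le\tfrac32,$$
is an embedding which is $C^1$-close to the identity. Its image contains a neighbourhood of $S$, and it sends level sets of $f_0$ to spheres. For $f_0=f_*$ it is the identity.

**Theorem 2.2** *Let $0<\alpha\le1$ and let $V$ be a polynomial vector field on $\mathbb R^n$ with $w^TV(w)\equiv0$. There are a polynomial map $g:\mathbb R^{2n}\to\mathbb R^{n+1}$ and a neighbourhood $\mathcal U$ of $f_*$ in $C^2(B)$ with the following properties. The feasible set is $\mathbb R^n\times\{0\}$, and every nonzero value of $g$ is regular. For each $f\in C^2(\mathbb R^{2n})$ with $f_0\in\mathcal U$ there is a $C^1$ vector field $V_f$ on $S$, tangent to the spheres and with flow $\phi_\tau$, such that:*

*(i) If $f_0=f_*$, then $V_f=\chi V$ with a smooth function $\chi>0$. As $f_0\to f_*$ in $C^2(B)$, we have $V_f\to\chi V$ in $C^1(S)$.*

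*(ii) There is a nonempty open set $O$ such that every solution of (1.3) with $x_0\in O$ exists for $t\ge0$, is bounded, and satisfies*
$$y(t)\to0,\qquad \Psi(w(t))-\phi_{\tau(t)}(q_*)\to0$$
*for some $q_*\in S$ and an increasing function $\tau(t)\to\infty$. Moreover, $\omega(x_0)=\Psi^{-1}(\omega_\phi(q_*))\times\{0\}$.*

*(iii) Every $q_*$ with $\|q_*\|=1$ occurs in (ii).*

*Statements (ii) and (iii) also hold for the Euler scheme $x_{j+1}=x_j+hG_\alpha(x_j)$ with any fixed $0<h\le1$.*

The objective $f(x)=\frac12\|x\|^2$ is admissible. Problem (1.1) then merely asks for the shortest vector in a linear subspace.

For $n=2$ and $V(w)=(-w_2,w_1)$, the field $V_f$ has no zeros when $f_0$ is close to $f_*$. Its orbits are then full circles, and we obtain the following.

**Corollary 2.3** *Let $0<\alpha\le1$. There is a polynomial map $g:\mathbb R^4\to\mathbb R^3$ such that, for every $f\in C^2(\mathbb R^4)$ with $f_0$ sufficiently close to $f_*$ in $C^2(B)$, (P1) fails for (1.3) on a nonempty open set of initial values. The limit set of each of these solutions is a closed level curve of $f_0$ in the feasible plane, on which $\nabla f_0\neq0$.*

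For the landing flow, three constraints are the minimum for such a persistent failure. Let $g$ be polynomial and define
$$\Lambda:=\{(x,Dg(x)^T\lambda)\mid x\in\mathcal R,\ \lambda\in\mathbb R^l\},\qquad \Lambda_0:=\{(x,\xi)\in\overline\Lambda\mid Dg(x)^Tg(x)=0\}.$$
The set $\overline\Lambda$ is the relative conormal space of $g$, see Henry et al. (1984). Put $d(g):=\max\{\dim\Lambda_0-N,0\}$.

**Theorem 2.4** *Let $f$ and $g$ be polynomial and let $\alpha=1$. Then $d(g)\le l-1$. For almost every polynomial $p$ of degree at most three, the limit set of every bounded solution of (1.3) with objective $f+p$ lies in a semialgebraic set of dimension at most $\max\{d(g)-1,0\}$. In particular, (P1) holds for these objectives if $d(g)\le1$, and hence if $l\le2$.*

The perturbation cannot be omitted, even for a single constraint.

**Theorem 2.5** *There are polynomials $f,g:\mathbb R^4\to\mathbb R$ such that (1.3) with $\alpha=1$ has a bounded solution on $[0,\infty[$ whose limit set contains a line segment.*

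## 3 Proof of the main results

The letters $c$ and $C$ denote positive constants which may change from line to line.

*Proof of Theorem 2.1:* Let $K\subset D$ be a finite union of compact boxes which contains the orbit. The sets and selections below are globally subanalytic. We use two facts about this class, see van den Dries and Miller (1996). Families of nonempty sets have selections within the class. Bounded curves $z(r)$, $r\downarrow0$, have convergent Puiseux expansions. In particular, $\|z'(r)\|\le Cr^{\gamma-1}$ for some rational $\gamma\in\,]0,1]$, and $z=O(r^2)$ implies $z'=O(r)$.

Put $u:=g(x_0)$. Since $Dg\,\dot x=-g$, we have $g(x(t))=e^{-t}u$. Write $\dot x=\nu+p$ with $\nu:=-Dg^+g$ and $Qp=0$. The optimality condition in (2.1) reads $(I-Q)\Delta(p+\nu)=-v$. As $\Delta$ is bounded and uniformly positive definite on $K$, this yields

$$\|\dot x\|\le C(\|v\|+\|\nu\|),\qquad \tfrac{d}{dt}f\le-c\|v\|^2+C(\|\nu\|+\|\nu\|^2). \tag{3.1}$$

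*Step 1: the normal velocity.* Let $s_+:=e^{-t^+}\ge0$ and $X_s:=\{x\in K\cap\mathcal R\mid g(x)=su\}$. These sets are nonempty for $s_+<s\le1$. Select $z(s)\in X_s$ with
$$\|Dg(z(s))^+u\|\ge\tfrac12\min\Big\{(s-s_+)^{-1},\ \sup_{X_s}\|Dg^+u\|\Big\}.$$
Near $s_+$ we have $Dg(z)z'=u$, and so $\|Dg(z)^+u\|\le\|z'\|\le C(s-s_+)^{\gamma-1}$. The minimum is therefore given by its second entry, that is,

$$\sup_{X_s}\|Dg^+u\|\le C(s-s_+)^{\gamma-1}\quad\text{for $s$ near } s_+. \tag{3.2}$$

If $t^+<\infty$, then $\nu$ is integrable by (3.2), and $v$ is bounded. Thus the length is finite.

From now on let $t^+=\infty$. Then $\|\nu\|\le Ce^{-\gamma t}$. By (3.1), $f(x(t))$ has a limit $f^\infty$ and $\int\|v\|^2dt<\infty$. It remains to bound the length.

*Step 2: a gradient inequality across the level manifolds.* For $r>0$ let
$$m(r):=\inf\{\|v(x)\|\mid s>0,\ x\in X_s,\ |f(x)-f^\infty|=r,\ s^\gamma\le r^2\}.$$
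We claim that $m(r)\ge cr^\theta$ for small $r$, with some $\theta\in[\frac12,1[$.

The set in this definition is either empty for all small $r$, in which case the claim is trivial, or nonempty for all small $r$. In the second case select admissible pairs $(z(r),s(r))$ with $\|v(z)\|\le m(r)+r$. Then $Qz'=s'Dg^+u$, so (3.2) gives $\|Qz'\|\le C|(s^\gamma)'|\le Cr$. Consequently
$$1=|\nabla f(z)^Tz'|\le\|v(z)\|\,\|z'\|+Cr.$$
Since $\|z'\|\le Cr^{-\theta}$ for some $\theta\in[\frac12,1[$, the claim follows.

At a large time $t$, either the claim applies to $x(t)$ or $|f(x(t))-f^\infty|<e^{-\gamma t/2}$. In both cases
$$|f(x(t))-f^\infty|^\theta\le Cb(t),\qquad b(t):=\|v(x(t))\|+e^{-\gamma t/4}.$$

*Step 3: the length.* Put $E:=f(x(t))-f^\infty+e^{-\gamma t/2}$. For large $t$, (3.1) gives $\dot E\le-cb^2$. Since $E\to0$, it follows that $E>0$. Also $E^\theta\le Cb$, and hence
$$-\tfrac{d}{dt}E^{1-\theta}\ge cb\ge c\|\dot x\|.$$
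Integration completes the proof. ∎

*Proof of Theorem 2.2:* The level manifolds of $g$ will be almost flat hyperplanes in the $w$-space. An arbitrarily small change of $y$ turns such a hyperplane through a large angle. The tangential term keeps $w$ near the minimizer on the current hyperplane, while the normal term turns the hyperplane at a speed of order $1/t$. The total angle is therefore infinite. The resulting loss in $f$ is quadratic in this speed, and so it is finite.

*Step 1: the constraints.* Put

$$M(w):=I-V(w)w^T,\qquad \eta:=M(w)y,\qquad g(w,y):=\|\eta\|^2\begin{pmatrix}\eta\\ w^T\eta\end{pmatrix}. \tag{3.3}$$

Since $M^{-1}=I+Vw^T$, the pair $(w,\eta)$ is a global system of coordinates, and $g^{-1}(0)=\{y=0\}$. The map $\eta\mapsto\|\eta\|^2\eta$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$, and $(w,u)\mapsto(u,w^Tu)$ is a submersion for $u\ne0$. Thus $\mathcal R=\{y\neq0\}$. On $\mathcal R$ we write
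$$r:=\|\eta\|,\qquad e:=\eta/r,\qquad \rho:=r^{4\alpha},\qquad \varepsilon:=r^\alpha.$$
All estimates below are for $w\in B$ and small $r$. Note that $r\le\varepsilon$ and $\rho\le\varepsilon$.

*Step 2: the normal term.* Let $\nu:=G_\alpha+v$. Because $g$ is homogeneous of degree three in $y$, we have $g=Dg\,(0,y/3)$. The singular value decomposition of $Dg$ then gives
$$\nu=-(Dg^TDg)^\alpha\,(0,y/3).$$
With $T:=I+2ee^T$ we compute $D_wg=O(r^3)$ and $D_yg=r^2\binom{I}{w^T}TM$. Therefore
$$Dg^TDg=r^4\operatorname{diag}(0,W)+O(r^5),\qquad W:=M^TT(I+ww^T)TM>0.$$
Positive semidefinite matrices satisfy $\|X^\alpha-Y^\alpha\|\le\|X-Y\|^\alpha$ for $0<\alpha\le1$ (Bhatia (1997), Theorem X.1.1). Hence

$$\nu=-\tfrac13\rho\,(0,W^\alpha y)+O(\rho r\varepsilon),\qquad \|\nu\|=O(\rho r). \tag{3.4}$$

Let $\Sigma:=MWM^{-1}$ and $\Sigma^\alpha:=MW^\alpha M^{-1}$. Define smooth functions $\mu(w,e)\in\mathbb R$ and $Z(w,e)\perp e$ by
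$$\tfrac13\Sigma^\alpha e=\mu e-Z.$$
Since $D\eta=(O(r),M)$, formula (3.4) becomes

$$D\eta\,\nu=\rho r\,(Z-\mu e+O(\varepsilon)). \tag{3.5}$$

*Step 3: the limit field.* Define
$$V_f(q):=\|q\|\,Z\big(\Psi^{-1}(q),\,q/\|q\|\big).$$
To compute it for $f_0=f_*$, let $w=Re$ with $R=\|w\|$, and put $b:=RV(w)$ and $\lambda:=9(1+R^2)$. Then $b\perp e$, $M=I-be^T$ and $T(I+ww^T)T=I+(\lambda-1)ee^T$. It follows that
$$\Sigma e=\lambda(e-b),\qquad \Sigma b=(1+\|b\|^2)b-\|b\|^2e.$$
The $(2\times2)$-matrix of these relations has trace $\lambda+1+\|b\|^2$ and determinant $\lambda$. Its eigenvalues thus satisfy $0<\lambda_-\le1<\lambda\le\lambda_+$. On the span of $e$ and $b$ we have $\Sigma^\alpha=c_0I+c_1\Sigma$, where
$$c_1=\frac{\lambda_+^\alpha-\lambda_-^\alpha}{\lambda_+-\lambda_-}>0.$$
This gives $V_f=\chi V$ with the smooth function $\chi=\lambda c_1R^2/3$. Since $\Psi\to\mathrm{id}$ in $C^1$ as $f_0\to f_*$ in $C^2$, statement (i) follows.

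We may multiply $V$ by a small positive constant before forming (3.3), as this constant can be absorbed into $\chi$. For $V=0$ and $w=Re$ we have $\mu=\lambda^\alpha/3>1/3$. Choosing first this constant and then $\mathcal U$ small, we achieve

$$\|DV_f\|\le\beta/3,\quad \mu\big(\Psi^{-1}(q),q/\|q\|\big)\ge0.3\ \text{ on } S,\qquad \|\nabla^2f_0-I\|\le\tfrac14\ \text{ on } B, \tag{3.6}$$

where $\beta:=\alpha/4$. From now on $f$ is fixed.

*Step 4: the tangential term.* On a level manifold of $g$, both $\eta$ and $e^Tw$ are constant. Its tangent vectors are $(a,Ya)$ with $a\perp e$, where $Y:=r\,\partial_w(M(w)^{-1}e)$. Let $P:=I-ee^T$. Then $v=(a,Ya)$, with $a$ determined by
$$(I+PY^TYP)\,a=P(\nabla_wf+Y^T\nabla_yf).$$
So $a$ is a $C^1$ function of $(w,e,r)$ up to $r=0$, where it equals $P\nabla f_0(w)$. For small $r$ we obtain

$$a=P\nabla f_0(w)+O(r),\qquad \|\partial_wa-P\|\le\tfrac12. \tag{3.7}$$

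For a small $r_0>0$, let $O$ be the open set given by
$$\big|\|\Psi(w)\|-1\big|<\tfrac18,\qquad 0<r<r_0,\qquad \|a\|<\rho,\qquad e^T\nabla f_0(w)>0.$$
At $r=0$, the tangent field $e\mapsto a$ on the unit sphere has a nondegenerate zero at $\nabla f_0/\|\nabla f_0\|$. The implicit function theorem continues it to a zero $\hat e(w,r)$, which is continuous for $w\in\Psi^{-1}(S)$ and small $r$. Thus $O\neq\emptyset$.

*Step 5: estimates along a solution.* We treat the flow and the Euler scheme together. Let $\delta$ denote either $d/dt$ or the forward difference quotient. In the discrete case $t=jh$, and integrals stand for the corresponding sums. Put $\tau(t):=\int_0^t\rho$.

Start in $O$ and argue as long as

$$\Psi(w)\in S,\qquad 0<r<r_0,\qquad \|a\|\le C_1\rho,\qquad e^T\nabla f_0(w)>0. \tag{3.8}$$

The constant $C_1$ is fixed below, and $r_0$ is chosen afterwards. We have
$$\delta w=-a+O(\rho r),\qquad \delta y=O(\rho r).$$
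Because $\eta$ is linear in $y$, the difference $\delta\eta-D\eta\,\delta x$ is $O(r\rho^2)$. Using $D\eta\,v=0$ and (3.5), we get

$$\delta r=-\rho r(\mu+O(\varepsilon)),\qquad \delta e=\rho(Z+O(\varepsilon)). \tag{3.9}$$

From $\nabla f^TG_\alpha=-\|v\|^2+\nabla f^T\nu$ and $\|G_\alpha\|=O(\rho)$ we get

$$\delta f=O(\rho^2+\rho r)=O(\rho\varepsilon). \tag{3.10}$$

Furthermore, (3.7) and (3.8) imply $e=\nabla f_0/\|\nabla f_0\|+O(\varepsilon)$, and so

$$\Psi(w)=\sqrt{2f(x)}\;e+O(\varepsilon). \tag{3.11}$$

We now check that (3.8) persists. Since $Pa=a$, formulas (3.7) and (3.9) give
$$\delta\|a\|\le-\tfrac12\|a\|+C_0\rho,$$
with the upper derivative in the continuous case. Here $C_0\ge1$ can be taken independent of $C_1$, because the terms $O(\varepsilon)$ in (3.9) are at most one when $r_0$ is small. Take $C_1:=4C_0$. As $\delta\rho\ge-C\rho^2\ge-\rho/4$, we find
$$\delta(\|a\|-C_1\rho)\le-\tfrac12(\|a\|-C_1\rho).$$
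So the third condition in (3.8) persists with strict inequality.

By (3.6) and (3.9), $-C\rho r\le\delta r\le-\rho r/4$. This preserves the second condition. With $\varepsilon_0:=\varepsilon(0)$ it also gives

$$\varepsilon\le\varepsilon_0\exp(-\beta\tau),\qquad r\ge r(0)\exp(-C\tau). \tag{3.12}$$

By (3.10) and (3.12), $f$ changes by at most $C\varepsilon_0$. Then (3.11) gives $|\|\Psi(w)\|-1|\le\frac18+C\varepsilon_0$, and $e$ stays within $C\varepsilon_0$ of $\nabla f_0/\|\nabla f_0\|$. One Euler step changes $w$ and $e$ by only $O(\rho)$. Thus the first and the last condition persist as well.

Consequently the solution exists for all $t\ge0$ and is bounded. If $\tau$ were bounded, (3.12) would bound $\rho$ from below, a contradiction. Hence $\tau\to\infty$ and $y\to0$.

*Step 6: asymptotic phase.* This argument is classical, compare Hirsch (1994). By (3.10) and (3.12), $f(x(t))$ tends to a limit $R^2/2$, with error $O(\varepsilon_0\exp(-\beta\tau))$. For $q:=Re$, formulas (3.9) and (3.11) now yield
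$$\Psi(w)-q=O(\varepsilon_0\exp(-\beta\tau)),\qquad \delta q=\rho\big(V_f(q)+O(\varepsilon_0\exp(-\beta\tau))\big).$$
By (3.6), $\phi_{\pm\tau}$ has a Lipschitz constant at most $C\exp(\beta\tau/3)$ on the sphere of radius $R$. Therefore
$$\|\delta(\phi_{-\tau}(q))\|\le C\varepsilon_0\,\rho\exp(-2\beta\tau/3).$$
In the discrete case this uses $\phi_{h\rho}(q)=q+h\rho V_f(q)+O(h^2\rho^2)$. So $\phi_{-\tau}(q)$ tends to some $q_*$, with error $O(\varepsilon_0\exp(-2\beta\tau/3))$. Applying $\phi_\tau$, we obtain

$$\|\Psi(w(t))-\phi_{\tau(t)}(q_*)\|\le C\varepsilon_0\exp(-\beta\tau(t)/3). \tag{3.13}$$

In the discrete case the increments of $\tau$ tend to zero. Hence the formula for the limit set holds in both cases, and (ii) is proved.

*Step 7: every orbit occurs.* Fix $q_1$ with $\|q_1\|=1$ and a small $r_1\in\,]0,r_0[$. For $\|q_0-q_1\|\le\frac1{10}$ choose the initial value
$$w=\Psi^{-1}(q_0),\qquad r=r_1,\qquad e=\hat e(w,r_1).$$
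It lies in $O$. On this compact family $\tau(t)\to\infty$ uniformly, by (3.12). Thus $R$ and $q_*$ are uniform limits of continuous functions of $q_0$. Taking $t=0$ in (3.13) gives $\|q_*(q_0)-q_0\|\le\frac1{10}$. The continuous map $q_0\mapsto q_1+q_0-q_*(q_0)$ therefore sends the ball into itself. At a fixed point, which exists by Brouwer's theorem, we have $q_*=q_1$. ∎

*Proof of Theorem 2.4:* We use the dimension theory of semialgebraic sets, see Bochnak et al. (1998). We may assume $\mathcal R\ne\emptyset$. Then $\dim\Lambda=N+l$, and hence $\dim(\overline\Lambda\setminus\Lambda)\le N+l-1$. At points of $\Lambda_0\cap\Lambda$ we have $g=0$, so this part has dimension at most $(N-l)+l=N$. This shows $d:=d(g)\le l-1$.

Let $f_p:=f+p$ and consider a bounded solution. The vector field is bounded on bounded subsets of $\mathcal R$, so the solution converges if $t^+<\infty$.

Let $t^+=\infty$ and put $\Gamma:=\frac12\|g\|^2$. Then $\dot x=-v-\nabla\Gamma$ and $\dot\Gamma=-\|\nabla\Gamma\|^2$, so $\Gamma$ decreases to a limit $\Gamma^\infty$. For large $t$ the Łojasiewicz inequality gives $(\Gamma-\Gamma^\infty)^\theta\le C\|\nabla\Gamma\|$ with some $\theta<1$. As long as $\Gamma>\Gamma^\infty$, we thus have
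$$\|\nabla\Gamma\|\le-C\tfrac{d}{dt}(\Gamma-\Gamma^\infty)^{1-\theta}.$$
Once $\Gamma=\Gamma^\infty$, the gradient $\nabla\Gamma$ vanishes along the solution. In either case $\int\|\nabla\Gamma\|\,dt<\infty$.

From $\frac{d}{dt}f_p=-\|v\|^2-\nabla f_p^T\nabla\Gamma$ we conclude that $f_p(x(t))$ has a limit $f^\infty$ and that $\int\|v\|^2dt<\infty$. In particular,
$$\int_t^{t+1}(\|v\|+\|\nabla\Gamma\|)\to0.$$
Each point of $\omega(x_0)$ is therefore approached along a sequence of times at which $v\to0$ and $\nabla\Gamma\to0$. Hence
$$\omega(x_0)\subset E:=\{x\mid (x,\nabla f_p(x))\in\Lambda_0,\ f_p(x)=f^\infty\}.$$

Let $\mathcal P$ be the space of polynomials of degree at most three. Let $\mathcal Z$ be the semialgebraic set of triples $(p,x,x')$ with
$$x\ne x',\qquad (x,\nabla f_p(x))\in\Lambda_0,\qquad (x',\nabla f_p(x'))\in\Lambda_0,\qquad f_p(x)=f_p(x').$$
Cubic polynomials interpolate arbitrary values and gradients at two distinct points. The nonempty fibres of the natural map $\mathcal Z\to\Lambda_0\times\Lambda_0$ are therefore affine subspaces of $\mathcal P$ of codimension $2N+1$. It follows that
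$$\dim\mathcal Z\le\dim\mathcal P+2d-1.$$
For $p$ outside a null set, the fibre $\mathcal Z_p$ is thus empty or has dimension at most $2d-1$. It contains all pairs of distinct points of $E$, whatever the value of $f^\infty$. If $\dim E\ge1$, then $2\dim E\le2d-1$, that is, $\dim E\le d-1$.

For $d\le1$ the set $E$ is finite. Since $\omega(x_0)$ is connected, it is a single point. ∎

*Proof of Theorem 2.5:* We place a relaxation oscillator in a wedge which shrinks to a segment.

*Step 1: the polynomials.* For an integer $k\ge1$ put
$$H(u,\xi):=\xi^3-3\xi-2u,\qquad \kappa:=(u+4)^kH,$$
$$U(u,\xi):=\int_0^\xi\big(H(u,\zeta)+(\zeta+4)\kappa(u,\zeta)^2\big)\,d\zeta.$$
Then
$$U_u=-2\xi+(u+4)^{2k}\Big(\frac{2k}{u+4}\int_0^\xi(\zeta+4)H^2d\zeta-4\int_0^\xi(\zeta+4)H\,d\zeta\Big).$$
Let $\Pi:=[-2,2]\times[-3,3]$. On $\Pi\cap\{|\xi|\ge\frac12\}$ the first integral has the sign of $\xi$ and is bounded away from zero. We fix $k$ so large that

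$$U_u\operatorname{sign}\xi\ge1\quad\text{on }\Pi\cap\{|\xi|\ge\tfrac12\}. \tag{3.14}$$

In the variables $(u,y,s,z)$ we substitute $\xi=y/s-4$ and define
$$F:=s^{18}U,\qquad \psi:=\sqrt{10}\,s^8\kappa,\qquad \sigma:=10s^{19}+s^{17}\kappa^2,\qquad \lambda:=\frac{F_s-\sigma}{10s^9}.$$
The degrees of $U$ and $\kappa$ in $\xi$ are $8$ and $3$. Thus $F$, $\psi$ and $\sigma$ are polynomials in $(u,y,s)$, and $F_s$ and $\sigma$ are divisible by $s^9$. So $\lambda$ is a polynomial too. Set
$$g:=s^{10}+z\psi,\qquad f:=F+z\lambda\psi.$$

*Step 2: the reduced system.* On $\{z=0,\ s>0\}$ we have $\nabla g=(0,0,10s^9,\psi)\ne0$ and
$$X:=-\nabla f+\lambda\nabla g=(-F_u,-F_y,-\sigma,0),\qquad X^T\nabla g=-10s^9\sigma=-g\|\nabla g\|^2.$$
The field $G_1$ is the only vector in $-\nabla f+\mathbb R\nabla g$ with this inner product. Hence $G_1=X$ there, and $z=0$ is preserved. With $\epsilon:=s^2$ and the new time $d\tau=s^{16}dt$, the system becomes

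$$u'=-\epsilon U_u,\qquad \xi'=-H+10(\xi+4)\epsilon,\qquad \epsilon'=-(20\epsilon+2\kappa^2)\epsilon. \tag{3.15}$$

Start at $u=\xi=1$. Since $\epsilon$ decreases, we can choose $\epsilon(0)\in\,]0,1[$ so small that $|u'|\le0.01$ and $|\xi'+H|\le0.01$ as long as $(u,\xi)\in\Pi$. The solution cannot leave $\Pi$ through $\xi=\pm3$, because $\pm H\ge14$ there.

*Step 3: one half cycle.* Suppose that $\xi=1$ and $0.9\le u\le1.6$ at some time. We claim that the solution stays in $\Pi$ until it reaches $\xi=-1$, and that $-1.6\le u\le-0.9$ at this moment.

While $\xi\ge\frac12$, the variable $u$ decreases by (3.14). If in addition $u\le-1.5$, then $H\ge1$, so $\xi$ reaches $\frac12$ within three time units. Thus $u\ge-1.53$ throughout this phase.

The phase ends in finite time. Otherwise (3.14) would give $\int\epsilon\,d\tau<\infty$. The bounded function $\int_0^\xi H\,d\zeta$ has derivative $-H^2+O(\epsilon)$ along (3.15). So $H^2$, and with it $\kappa^2$, would be integrable. The last equation of (3.15) would then bound $\epsilon$ away from zero, a contradiction.

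Consider the last time at which $\xi=1$ before $\xi$ reaches $\frac12$. At this time $\xi'\le0$, whence $-2-2u\ge-0.01$. So $-1.53\le u\le-0.99$ when $\xi$ reaches $\frac12$.

For $-1\le\xi\le\frac12$ and $u\le-0.9$ we have $H\ge0.425$, and therefore $\xi'\le-0.4$. Hence $\xi$ reaches $-1$ within four more time units, during which $u$ changes by at most $0.04$. This proves the claim.

All properties used in this argument are invariant under $(u,\xi)\mapsto(-u,-\xi)$. So the half cycles alternate for ever. The solution exists for all $\tau\ge0$, and hence for all $t\ge0$, because $t\ge\tau$. Since $\epsilon'\le-20\epsilon^2$, both $s$ and $y=s(\xi+4)$ tend to zero. The limit set therefore contains $[-0.9,0.9]\times\{(0,0,0)\}$. ∎

## 4 Examples and applications

Our first example is the problem behind Corollary 2.3. Let $J$ be the rotation of the plane by a right angle and let $c>0$ be small. The problem reads

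$$\text{Minimize } \tfrac12(\|w\|^2+\|y\|^2)\ \text{ subject to }\ \|\eta\|^2\eta=0,\quad \|\eta\|^2w^T\eta=0, \tag{4.1}$$

where $\eta=y-c(w^Ty)Jw$. Its only local solution is the origin. From an open set of initial values, the landing flow and its Euler iterates circle the origin for ever at a positive distance. Along them both $g$ and the projected gradient tend to zero, so a stopping test based on these two residuals is eventually passed. No $C^2$-small perturbation of the objective, such as a small random linear term, removes this behaviour.

The regularized choice $A=(I+DgDg^T)^{-1}$ fails in the same way. Its normal term differs from that of $A=I$ by $O(r^9)$, so (3.4) holds with $\alpha=1$ and the proof is unchanged.

Example (4.1) also has a consequence for regular problems. Add variables $z\in\mathbb R^3$, add $\frac12\|z\|^2$ to the objective, and replace $g$ by $g+\epsilon z$. For $\epsilon>0$ every value of the new constraint map is regular. As $\epsilon\to0$, the landing fields converge in $C^1$ on compact subsets of $\{y\neq0\}$. By continuous dependence, regular polynomial problems of fixed degree and dimension have arbitrarily long landing trajectories inside a fixed ball. For polynomial gradient flows this is impossible (D'Acunto and Kurdyka (2021)).

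Our second example is chaotic. Let $L$ be a polynomial vector field of degree $m$ on $\mathbb R^{n-1}$. For $w=(w',w_n)$ put
$$\hat L(w):=\big(w_n^mL(w'/w_n),0\big),\qquad V(w):=\|w\|^2\hat L(w)-\big(w^T\hat L(w)\big)w.$$
Along $V$, the point $\xi=w'/w_n$ satisfies $\dot\xi=\|w\|^2w_n^{m-1}L(\xi)$. By Theorem 2.2, the limit set of any bounded forward orbit of $L$ is, up to central projection, the limit set of a landing trajectory for the objective $\frac12\|x\|^2$. The Lorenz attractor is such a limit set (Tucker (2002)). It therefore occurs with eight variables and five constraints.

On the positive side, suppose that each polynomial $g_i$ depends on its own block of variables. An example is given by the complementarity equations $x_{2i-1}x_{2i}=0$. Then $\Lambda_0$ is the product of the corresponding sets for single constraints, so $d(g)=0$. Theorem 2.4 gives (P1) for generically perturbed polynomial objectives, however many such constraints there are. Since squared slack variables preserve analyticity, Theorem 2.1 also covers the slack formulation of every analytic problem with inequality constraints.

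Theorems 2.1 and 2.4 concern convergence only. At a singular feasible point the limit need not be a minimizer. In (4.1), for instance, the SQP flow keeps $e$ and $e^Tw$ constant, so it can reach the origin only if $e^Tw=0$.
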